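# Asymptotic Tracking Control of Uncertain MIMO Nonlinear Systems with Singular Input Gains: An Exact Controllability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic tracking for uncertain multi-input multi-output (MIMO) nonlinear systems is usually proved under a definiteness condition that keeps the input gain nonsingular. Here the gain may be rectangular, singular at every instant and merely measurable in time. Let $\psi(t)$ decrease to zero at most exponentially. For locally bounded plants whose gain is equicontinuous in the state, we show that bounded inputs can make the tracking error $O(\psi)$, for all admissible references and constant disturbances, if and only if the gain is persistently exciting on windows of length proportional to $\psi(t)$. Necessity holds even when the model is known. Sufficiency is proved with a continuous feedback that has one scalar state and uses only $\psi$ and a sufficiently fast probing schedule. It holds from any bounded set of states if the starting time is large enough. The schedule depends on the gain, and in general it must. Convergence is global when the drift grows linearly and the gain is bounded and globally exciting. It is also global, with no growth restriction, when the gain has no outages and one parameter is set from the initial error. The latter case contains the auxiliary-matrix condition of Zhou, Huang and Song. Actuator faults and robotic systems are treated as applications.

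## I. Introduction

The plants studied in this paper have the form
$$
\dot x_i=x_{i+1}\ \ (1\le i<n),\qquad \dot x_n=f(x,t)+g(x,t)u_a,\qquad y=x_1. \tag{1}
$$
Here $x_i\in\mathbb R^m$, the state is $x=(x_1,\dots,x_n)$, and $u_a\in\mathbb R^p$ is the actuator output. The drift $f$, which includes disturbances, and the gain $g\in\mathbb R^{m\times p}$ are unknown. No relation between $m$ and $p$ is imposed. We ask what $g$ must satisfy for $y$ to track a reference asymptotically with a bounded input.

A classical sufficient condition for tracking designs is uniform definiteness of $g+g^T$ [2]. Zhou, Huang and Song [1] replaced it by uniform definiteness, of unknown sign, of $\alpha g+g^T\alpha$ for some unknown positive definite matrix function $\alpha$. Given known "core functions" that bound the uncertainties, they obtained global asymptotic tracking, also under partial loss of actuator effectiveness. The condition was later extended to over-actuated strict-feedback systems of known sign [3]. Funnel control gives asymptotic tracking under a high-gain property [4], and spectrum-unmixing sets handle constant invertible gains [5]. In all these settings the gain has full row rank at all times.

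Unknown control directions are commonly treated with Nussbaum functions [6], [7], which require a fixed sign. Alternatives include periodic switching functions [8], [9] and nonlinear PI control [10]. Sign changes in first-order plants are treated in [11], with ultimate boundedness. Closest to our setting is extremum seeking [12]–[14], which admits gains that vanish from time to time, under excitation conditions. Those results give practical stability, with an input amplitude that grows as the residual error is reduced. To the best of our knowledge, the gains that permit zero steady-state error with bounded input under persistent disturbances have not been characterized.

The contributions are as follows.

1. We construct a controller that achieves error $O(\psi)$ with bounded input when the gain is useful during an arbitrarily small, unknown fraction of each window of length proportional to $\psi(t)$. At other times the gain need only be bounded. The controller needs $\psi$ and a lower bound, up to an unknown factor, on the duration of the useful intervals. Theorem 1 gives convergence from bounded sets after a finite time, and global convergence in two cases.
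2. For gains equicontinuous in the state, we prove that the Gramian condition (5) below is necessary for this rate, even with a known model, and sufficient for our controller with fast enough probing (Theorem 2).
3. One of the global cases recovers the two theorems of [1], without core functions and at any prescribed exponential rate. It requires one parameter to be set from the initial error. The other, for linearly growing drift, covers recurring total actuator outages and plants with fewer inputs than outputs.

Section II contains the preliminaries. Sections III and IV treat the plant without and with actuator faults. Section V concerns robotic systems, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notation

Norms are Euclidean or induced, $|E|$ is Lebesgue measure, and $B_R=\{x:\|x\|\le R\}$. We write
$$U_b(x)=\{x':\|x'-x\|\le b(1+\|x\|)\}.$$
Fix any $\lambda>0$. A *rate function* is a $C^1$ function $\psi:[0,\infty)\to(0,1]$ with $-\lambda\psi\le\dot\psi\le0$ and $\psi(t)\to0$. A *schedule* is a nondecreasing $C^1$ function $\omega:[0,\infty)\to[1,\infty)$. Given these and a constant $T>0$, put
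$$k(t)=\omega(t)/\psi(t),\qquad J_t=[t,\,t+T\psi(t)].$$
Solutions are understood in the sense of Carathéodory and need not be unique.

### B. Probing Function

The following function takes the place of a Nussbaum gain.

**Definition 1.** Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[1/4,2]$ and to $0$ outside $(1/8,4)$. For $\gamma\ge1$ and $\delta=\operatorname{dist}(\theta,\mathbb Z)$, set
$$
\hbar(\theta,\gamma)=\chi(\gamma\delta)\,\big[\cos(\delta^{-1}),\cos(\delta^{-2}),\dots,\cos(\delta^{-p})\big]^T, \tag{2}
$$
with $\hbar=0$ when $\delta=0$. A *weight* is a continuous $1$-periodic function $w\ge0$ with $\int_0^1w=1$.

The function $\hbar$ is locally Lipschitz and $1$-periodic in $\theta$, and $\|\hbar\|\le\sqrt p$.

**Lemma 1.** Let $\Gamma\ge64$ and let $v\in\mathbb R^p$ be a unit vector. There are weights $w_0\le1+32/\Gamma$ and $w_v\le8\Gamma^{p+2}$ such that, for all $\gamma\in[\Gamma/2,2\Gamma]$,
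$$
w_0(\theta)>0\ \Rightarrow\ \hbar(\theta,\gamma)=0,\qquad
w_v(\theta)>0\ \Rightarrow\ \|\hbar(\theta,\gamma)-v\|\le C_p/\Gamma,
$$
where $C_p$ depends only on $p$.

*Proof:* We have $\hbar=0$ whenever $\delta\ge8/\Gamma$. This arc has length $1-16/\Gamma$, and $(1-16/\Gamma)^{-1}<1+32/\Gamma$, so it supports a suitable $w_0$.

Put $\sigma_0=\Gamma$. For $j=1,\dots,p$, the function $\sigma^j$ increases by at least $2\pi$ on $[\sigma_{j-1},\sigma_{j-1}+2\pi\Gamma^{1-j}]$. Choose $\sigma_j$ in this interval with $\cos(\sigma_j^j)=v_j$. For $\sigma\in[\sigma_p,\sigma_p+\Gamma^{-p}]$, summing a geometric series gives
$$0\le\sigma-\sigma_j\le4\pi\Gamma^{-j},\qquad j=0,\dots,p.$$
Hence $\sigma\in[\Gamma,2\Gamma]$ and $|\cos(\sigma^j)-v_j|\le4\pi j2^{j-1}/\Gamma$ for $j\ge1$. The corresponding points $\theta=1/\sigma$ satisfy $\chi(\gamma\theta)=1$ and fill an interval of length at least $\Gamma^{-p-2}/4$. Take $w_v$ to be the periodic tent function of unit area on this interval. ∎

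**Lemma 2.** Let $V$ and $\theta$ be absolutely continuous on $[t',t'']$, with $\dot\theta=k(\dot V+\mu)$ for an integrable $\mu$. Then every weight $w$ satisfies
$$
V(t'')-V(t')\le\frac1{k(t')}+\int_{t'}^{t''}\big[w(\theta)(\dot V+\mu)-\mu\big]\,dt. \tag{3}
$$

*Proof:* Let $P$ be the periodic primitive of $w-1$ with minimum zero. The integral of $w-1$ over an interval of length at most one is at most one, so $0\le P\le1$. Since $\dot k\ge0$,
$$
\frac d{dt}\Big(V+\frac{P(\theta)}k\Big)\le\dot V+(w(\theta)-1)(\dot V+\mu)=w(\theta)(\dot V+\mu)-\mu .
$$
Integration gives (3). ∎

**Remark 1.** Periodic correctors such as $P$ are standard in averaging. What matters here is that $w$ will not appear in the controller, so the analysis can choose a different weight on each time interval.

### C. Problem Statement

Let $y^*$ be the reference, $x^*=(y^*,\dot y^*,\dots,y^{*(n-1)})$ and $e=(e_1,\dots,e_n)=x-x^*$. A solution *tracks at rate $\psi$* if

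1. it exists on a half-line, and its state and input are bounded;
2. $\|e(t)\|=O(\psi(t))$, with a constant that may depend on the plant and the solution.

**Assumption 1.** The signals $x$ and $x^*$ are available, $x^*$ is bounded, and $y^{*(n-1)}$ is Lipschitz.

**Assumption 2.** The functions $f$ and $g$ are continuous in $x$, measurable in $t$, and bounded on $B_R\times[0,\infty)$ for every $R$.

**Definition 2.** Let $z\in\mathbb R^m$ be a unit vector. An interval $I$ is *$(b,\eta)$-effective for $(x,z)$* if there are a unit vector $v\in\mathbb R^p$ and a set $N\subset I$ with $|N|\le\eta|I|$ such that
$$
z^Tg(x',\tau)v\le-b\qquad\text{for all }x'\in U_b(x),\ \tau\in I\setminus N. \tag{4}
$$

- The gain is *$(\psi,\omega)$-exciting on $\Omega\subset\mathbb R^{mn}$* if there are $b\in(0,1]$, $T>0$ and $t_0\ge0$ with the following property. For all $x\in\Omega$, unit $z$ and $t\ge t_0$, the window $J_t$ contains nonoverlapping $(b,\psi(t))$-effective intervals for $(x,z)$, each of length at least $b/k(t)$, whose total length is at least $b\psi(t)$.
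- The gain is *outage-free* if for every $R$ there is $b\in(0,1]$ with the following property. For all $x\in B_R$, unit $z$ and $t\ge0$, the interval $[t,t+b]$ splits into at most $1/b$ intervals that are $(b,0)$-effective for $(x,z)$.

**Assumption 3.** The gain is $(\psi,\omega)$-exciting on every ball. The functions $\psi$ and $\omega$ are known. The constants, intervals and vectors in Definition 2 are unknown.

We shall compare this with the following *Gramian condition*: for every $R$ there are $c,T>0$ and $t_0$ such that
$$
\int_t^{t+T\psi(t)}g(x,\tau)g(x,\tau)^T\,d\tau\ \ge\ c\,\psi(t)I_m\qquad(x\in B_R,\ t\ge t_0). \tag{5}
$$

**Remark 2.** An outage-free gain satisfies Assumption 3 for every $\psi$ and $\omega$, because $[t,t+b\psi(t)]$ contains a $(b,0)$-effective interval of length at least $b^2\psi(t)$.

The next lemma shows that the gains of [1] are outage-free.

**Lemma 3.** Let $p=m$ and let Assumption 2 hold. Let $\alpha(x_1,\dots,x_{n-1},t)$ be differentiable, symmetric and positive definite. Suppose that $\alpha$ and $\dot\alpha=\partial_t\alpha+\sum_{i<n}(\partial_{x_i}\alpha)x_{i+1}$ are bounded on every $B_R\times[0,\infty)$. If $\pm(\alpha g+g^T\alpha)\ge cI_m$ for a fixed sign and some $c>0$, then $g$ is outage-free.

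*Proof:* We first show that $\alpha$ is uniformly continuous on $B_R\times[0,\infty)$. This is clear for $n=1$. For $n>1$, regard $x_n$ as the input of the integrator chain with state $\xi=(x_1,\dots,x_{n-1})$, and fix $h\in(0,1]$. Take two points $(\xi,t)$ and $(\xi',t')$ with $t\le t'\le t+h$. Let the first move with $x_n=0$. If the points are close enough, depending only on $h$ and $R$, controllability of the chain lets us steer the second to meet the first at time $t'+h$, with a continuous input $\|x_n\|\le1$. Both paths stay in a ball determined by $R$. Integrating $\dot\alpha$ along them gives $\|\alpha(\xi,t)-\alpha(\xi',t')\|\le C_Rh$, as required.

Now fix $x\in B_R$, $t$ and $z$. Let $\alpha_0$ be the value of $\alpha$ at $(x,t)$, and put $v=\mp\alpha_0^{-1}z/\|\alpha_0^{-1}z\|$. For small $b$, depending only on $R$, we have $\|\alpha_0-\alpha(x',\tau)\|\,\|g(x',\tau)\|\le c/4$ on $U_b(x)\times[t,t+b]$. On this set,
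$$
z^Tg(x',\tau)v=\mp\frac{v^T\alpha_0g(x',\tau)v}{\|\alpha_0v\|}\le-\frac{c}{4\|\alpha_0\|}.
$$
Decreasing $b$ if necessary gives (4). ∎

For singular gains, an explicit schedule is supplied by the following test.

**Lemma 4.** Let $a,b_0,c,T>0$ and $\beta=\sqrt{c/(32T)}$. Suppose that for all $x\in\Omega$ and $t\ge t_0$ there is a matrix function $G$ on $J_t$ such that

- $\|G\|\le a$, and $G$ has total variation at most $a\,\omega(t)$;
- $\int_{J_t}GG^T\ge c\,\psi(t)I_m$;
- $\|g(x',\tau)-G(\tau)\|\le\beta$ on $U_{b_0}(x)\times J_t$.

Then $g$ is $(\psi,\omega)$-exciting on $\Omega$.

*Proof:* For a unit vector $z$, let $S=\{\tau\in J_t:\|z^TG(\tau)\|\ge4\beta\}$. Then $c\psi(t)\le a^2|S|+16\beta^2T\psi(t)$, so
$$|S|\ge c\,\psi(t)/(2a^2). \tag{6}$$
Cut $J_t$ into $\lceil K\omega(t)\rceil$ equal cells, where $K=4a^3T/(c\beta)$. Each has length at least $T/((K+1)k(t))$. At most $a\omega(t)/\beta$ cells carry variation greater than $\beta$, and their total length is at most $c\psi(t)/(4a^2)$. The other cells that meet $S$ therefore have total length at least $c\psi(t)/(4a^2)$.

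In such a cell, choose $\tau_0\in S$ and put $v=-G(\tau_0)^Tz/\|G(\tau_0)^Tz\|$. Then $z^Tg(x',\tau)v\le-2\beta$ throughout the cell, for all $x'\in U_{b_0}(x)$. Definition 2 thus holds for small $b$. ∎

## III. Control Without Actuator Faults

In this section $u_a$ equals the commanded input $u$. As in [1], introduce the filtered error
$$s=\lambda_1e_1+\dots+\lambda_{n-1}e_{n-1}+e_n .$$
Choose the coefficients so that the roots of $X^{n-1}+\lambda_{n-1}X^{n-2}+\dots+\lambda_1$ have real parts below $-\lambda$. Then
$$
\dot s=F+gu,\qquad F=\lambda_1e_2+\dots+\lambda_{n-1}e_n+f-y^{*(n)}. \tag{7}
$$

**Lemma 5.** There is a constant $C_0$ such that, for $t\ge t_1$,
$$
\frac{\|e(t)\|}{\psi(t)}\le C_0\Big(\frac{\|e(t_1)\|}{\psi(t_1)}+\sup_{[t_1,t]}\frac{\|s\|}{\psi}\Big).
$$
The same holds with $\psi$ replaced by $1$.

*Proof:* The vector $(e_1,\dots,e_{n-1})$ obeys a linear equation driven by $s$, whose transition matrix is $O(\exp(-\lambda't))$ for some $\lambda'>\lambda$. Apply variation of constants, using $\psi(\tau)\le\exp(\lambda(t-\tau))\psi(t)$ for $\tau\le t$. Then recover $e_n$ from $s$. ∎

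Fix $\kappa\ge0$ and put $r=\|s\|$. On the domain $\kappa r<1$, define
$$
\phi=\frac1{1-\kappa r},\qquad V=\phi r,\qquad
\gamma=\Big(1+\frac{V}{(1+r)\psi}\Big)^{\frac1{p+4}},\qquad \mu=\phi^2(1+r)\gamma . \tag{8}
$$
The controller is
$$
u=(1+r)\gamma^2\,\hbar(\theta,\gamma),\qquad\theta=kV+\zeta,\qquad\dot\zeta=k\mu-\dot kV. \tag{9}
$$
Its only state $\zeta$ matters only modulo $1$, so it can be stored on a circle. Its initial value is arbitrary.

By construction $\dot\theta=k(\dot V+\mu)$, so Lemma 2 applies. Where $r>0$, writing $z=s/r$, we have
$$
\dot V+\mu=\phi^2\big[z^TF+(1+r)(\gamma+\gamma^2z^Tg\hbar)\big]. \tag{10}
$$

**Remark 3.** Placing an error measure inside a periodic function is an idea of [8]–[10] and [12]. Growing frequencies are used for exact convergence in [15], and the factor $\phi$ is taken from funnel control [4]. The distinctive feature of (9) is that all input directions are tried within a phase fraction $O(1/\gamma)$, and the input is zero otherwise. A harmful direction speeds up the phase and so switches itself off. A helpful direction stalls the phase and stays on.

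The main estimate is the following.

**Lemma 6.** Let Assumptions 1 and 2 hold, and let $g$ be $(\psi,\omega)$-exciting on $\Omega$ with constants $b,T,t_0$. Suppose that $\|f\|\le a(1+\|x\|)$ and $\|g\|\le a$ on $\Omega\times[0,\infty)$, and fix $\bar\phi\ge1$. Then there is $L$ with the following property. Let $t_1\ge t_0$, $\psi(t_1)\le1/L$ and $W\ge L$. If a closed-loop solution on $[t_1,t_3]$ satisfies
$$x\in\Omega,\qquad\phi\le\bar\phi,\qquad\max\{V(t_1),\|e(t_1)\|\}\le W\psi(t_1)/2,$$
then $V<W\psi$ and $\|e\|\le2C_0W\psi$ on $[t_1,t_3]$.

*Proof:* Since $r\le V$, the second bound follows from the first by Lemma 5. Below, $C$ denotes constants independent of $L$, $W$, $t_1$ and the solution.

Suppose the first bound fails. Shorten the interval so that $t_3$ is the first time at which $V=W\psi$, and let $t_2$ be the last earlier time at which $V=W\psi/2$. On $[t_2,t_3]$,
$$W\psi/(2\bar\phi)\le r\le W\psi. \tag{11}$$
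Lemma 5 then gives $\|e\|\le Cr$ on this interval, and consequently
$$
\|F\|\le C(1+r),\qquad\|\dot x\|+\|\dot s\|+|\dot V|\le C(1+r)\gamma^2. \tag{12}
$$
Moreover $\gamma^{p+4}\ge\frac12\min\{r/\psi,1/\psi\}\ge L/(4\bar\phi)$ there, so $\gamma$ is uniformly large when $L$ is large.

*Step 1: the relative change over one window is small.* Fix $t\in[t_2,t_3)$. Write $r_t,\psi_t,V_t,z_t$ for the values at $t$, and put $\Gamma=\gamma(t)$. From (8),
$$
(1+r_t)\psi_t=\frac{V_t}{\Gamma^{p+4}-1}\le Cr_t\Gamma^{-p-4},\qquad\text{so}\qquad\psi_t\le C\Gamma^{-p-4}. \tag{13}
$$
On $J=J_t\cap[t,t_3]$ we have $1\ge\psi/\psi_t\ge1-\lambda T\psi_t\ge1/2$ for large $L$. By (11), $r_t/C\le r\le Cr_t$ on $J$, and hence $\gamma\le C\Gamma$. By (12) and (13), each of $x$, $s$, $V$ changes on $J$ by at most
$$C(1+r_t)\Gamma^2\psi_t\le Cr_t/\Gamma.$$
Thus $r/r_t$, $V/V_t$ and $\psi/\psi_t$ are all within $C/\Gamma$ of $1$. Since $r_t\le C(1+\|x(t)\|)$, for large $L$ we obtain on $J$
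$$
x\in U_b(x(t)),\qquad\|z-z_t\|\le C/\Gamma,\qquad\Gamma/2\le\gamma\le2\Gamma. \tag{14}
$$
Also, $V/\psi$ cannot double on $J$. Taking $t=t_2$ shows that $t_2+T\psi(t_2)<t_3$. By continuity there is $t\in(t_2,t_3)$ with $J_t=[t,t_3]$. Fix this $t$.

*Step 2: $V$ decreases over $J_t$.* Take the effective intervals for $(x(t),z_t)$ given by Definition 2. There are at most $T\psi_tk(t)/b$ of them. Apply Lemma 2 to each with its weight $w_v$, and to each remaining gap with $w_0$. Since $1/k\le1/k(t)\le\psi_t$ on $J_t$, the boundary terms in (3) total at most $(2T/b+1)\psi_t$. We bound the integrand in three cases.

(a) *On a gap.* Wherever $w_0(\theta)>0$ we have $u=0$, and so $\dot V\le C(1+r_t)$. Whatever the value of $g$, the integrand satisfies
$$w_0\dot V+(w_0-1)\mu\le C(1+r_t)+32\mu/\Gamma\le C(1+r_t).$$

(b) *On an effective interval, outside $N$.* Wherever $w_v(\theta)>0$, Lemma 1, (4) and (14) give $z^Tg\hbar\le-b+C/\Gamma\le-b/2$. By (10), for large $L$,
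$$\dot V+\mu\le\phi^2(1+r)(C+\gamma-b\gamma^2/2)\le0.$$
The integrand is therefore at most $-\mu\le-(1+r_t)\Gamma/4$.

(c) *On the exceptional sets $N$.* By Lemma 1 and (12), the integrand is at most $C(1+r_t)\Gamma^{p+4}$. By (13), these sets have total measure at most $T\psi_t^2\le C\psi_t\Gamma^{-p-4}$. They contribute at most $C(1+r_t)\psi_t$, and they leave measure at least $b\psi_t/2$ for case (b).

Adding the contributions gives
$$V(t_3)\le V_t+(1+r_t)\psi_t\,(C-b\Gamma/8).$$
On the other hand,
$$V(t_3)=W\psi(t_3)\ge V_t\,\psi(t_3)/\psi_t\ge V_t-\lambda T\bar\phi\,r_t\psi_t .$$
These inequalities are incompatible when $L$, and hence $\Gamma$, is large. ∎

**Theorem 1.** Apply the controller (8), (9) to system (1) under Assumptions 1–3.

1. Let $\kappa=0$. For every $R$ there is $t_R$ such that every maximal solution with $\|x(t_1)\|\le R$ at some time $t_1\ge t_R$ tracks at rate $\psi$. In particular, so does every maximal solution with bounded state.
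2. Let $\kappa=0$. Suppose that $\|f\|\le a(1+\|x\|)$ and $\|g\|\le a$ for an unknown $a$, and that $g$ is $(\psi,\omega)$-exciting on all of $\mathbb R^{mn}$. Then every maximal solution tracks at rate $\psi$.
3. Let $g$ be outage-free, and choose $\kappa>0$ with $\kappa\|s(0)\|<1$. Then every maximal solution from this initial state tracks at rate $\psi$. Here $\psi$ is any rate function, $\omega\equiv1$ suffices, and no growth bound is needed.

In each case the gain $\gamma$ is bounded as well.

*Proof:* If $x$ and $\phi$ are bounded along a maximal solution, the closed-loop right-hand side is bounded on finite time intervals, so the solution exists for all later times. If in addition $V\le W\psi$ and $\|e\|\le2C_0W\psi$ from some time on, then $\gamma^{p+4}\le1+W$ from that time on, and $u$ is bounded. It is therefore enough to apply Lemma 6 on a half-line.

1) Choose $K\ge1$ so that $\|x\|\le R$ implies $\max\{r,\|e\|\}\le K/2$. Let $\Omega=B_{R'}$ with $R'=2C_0K+\sup\|x^*\|+1$. Take $L$ from Lemma 6 with $\bar\phi=1$, and choose $t_R\ge t_0$ with $\psi(t_R)\le1/L$. Put $W=K/\psi(t_1)\ge L$. As long as $x$ stays in $\Omega$, the lemma gives $\|e\|\le2C_0K$, and so $\|x\|\le R'-1$. Hence $x$ never leaves $\Omega$, and the lemma applies on $[t_1,\infty)$.

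2) Here $\gamma^{p+4}\le1+1/\psi$. On finite time intervals $\dot x$ thus grows at most linearly in $x$, so solutions are global. Apply Lemma 6 with $\Omega=\mathbb R^{mn}$, choosing first $t_1$ and then $W$ large.

3) Since $r<1/\kappa$, Lemma 5 confines $x$ to a ball $B_R$. Thus $F$ and $g$ are bounded along the solution. Let $b$ be the outage-free constant of $B_R$. We claim that $\phi$ is bounded.

Otherwise, for every large $H$ there is an interval $[t_2,t_3]$ on which $H\le\phi\le2H$, with $\phi(t_2)=H$ and $\phi(t_3)=2H$. Since $V=(\phi-1)/\kappa$,
$$V(t_3)-V(t_2)=H/\kappa. \tag{15}$$
Cut this interval into finitely many consecutive cells $[t,t+\psi(t)/H]$, truncating the last. Constants $C$ are now independent of $H$ and of the cell.

On a cell, $1/(2\kappa)\le r<1/\kappa$, and $V$, $1+r$, $\psi$ vary by factors of at most $3$, $2$, $2$. As $12<2^{p+4}$, we get $\gamma\in[\Gamma/2,2\Gamma]$ for $\Gamma=\gamma(t)$. Also,
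$$H/C\le\Gamma^{p+4}\le CH/\psi(t).$$
Hence $x$ and $s$ move by at most $C\Gamma^2\psi(t)/H\le C/\Gamma$ on the cell, and (14) holds for large $H$.

The cell lies in $[t,t+b]$, so it splits into at most $1/b$ intervals that are $(b,0)$-effective for $(x(t),z(t))$. On each, the computation in case (b) of Lemma 6 bounds the integrand of (3) by $-\mu\le-H^2$. Over a complete cell the increment of $V$ is thus at most $\psi(t)(1/b-H)\le0$. Over the last cell it is at most $1/b$. This contradicts (15) for large $H$.

So $\phi$ is bounded and the solution is global. Apply Lemma 6 with $\Omega=B_R$ and $\bar\phi=\sup\phi$, choosing first $t_1$ and then $W$ large. ∎

**Remark 4.** Lemma 3 and part 3 recover [1, Theorem 1] with $\kappa=1/(1+\|s(0)\|)$. We read the hypotheses of [1] as its proof uses them: definiteness is uniform, the bound on the derivative of $\alpha$ concerns $\dot\alpha$, and $g$ is bounded when the state is. The core functions of [1] are no longer needed, and $\psi(t)=\exp(-\lambda t)$ gives any exponential rate.

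We now show that the controllability condition is exact. Call $g$ *equicontinuous* if the family $\{g(\cdot,t):t\ge0\}$ is uniformly equicontinuous on every ball. This requires no continuity in time.

**Theorem 2.** Let Assumption 2 hold, let $g$ be equicontinuous, and let $\psi$ be a rate function. The following are equivalent.

(i) For every reference satisfying Assumption 1 and every constant $d\in\mathbb R^m$, system (1) with drift $f+d$ has a measurable input and a solution, on some half-line, that track at rate $\psi$. They may be chosen with full knowledge of the plant.

(ii) The Gramian condition (5) holds.

(iii) Assumption 3 holds for some schedule $\omega$, and hence for every larger one.

*Proof:* *(iii)⇒(i).* Assumption 3 does not involve the drift, so part 1 of Theorem 1 applies.

*(i)⇒(ii).* Suppose (5) fails on $B_R$. Taking $c=1$ and $T=j$, we find states $\xi_j\in B_R$, unit vectors $z_j$ and arbitrarily late intervals $I_j=[\tau_j,\tau_j+j\psi(\tau_j)]$ such that
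$$
\frac1{|I_j|}\int_{I_j}\|z_j^Tg(\xi_j,t)\|^2dt<\frac1j. \tag{16}
$$
Arrange that $\tau_{j+1}\ge\tau_j+2$ and $|I_j|\le1/j$. Multiplying Taylor polynomials by translates of one smooth cutoff, we obtain a reference that satisfies Assumption 1 and $x^*(\tau_j)=\xi_j$. Put
$$D=2+\|y^{*(n)}\|_\infty+\sup\{\|f(x,t)\|:\|x-x^*(t)\|\le1,\ t\ge0\}.$$
Along a subsequence, one of the $2m$ signed coordinate vectors $d$ of length $\sqrt m\,D$ satisfies $z_j^Td\ge D$. Take the solution given by (i) for this $d$.

We have $\sup_{I_j}\|x-\xi_j\|\to0$. By equicontinuity, boundedness of $u$, (16) and the Cauchy–Schwarz inequality, the mean of $z_j^Tg(x,t)u$ over $I_j$ tends to zero. The mean of
$$z_j^T\dot e_n=z_j^T\big(f+d-y^{*(n)}+gu\big)$$
over $I_j$ is therefore at least $1$ for large $j$ in the subsequence. But $e_n=O(\psi)$ makes this mean $O(\psi(\tau_j)/|I_j|)=O(1/j)$, a contradiction.

*(ii)⇒(iii).* Fix an integer $R$ and the constants $c,T,t_0$ of (5). Let $a$ bound $g$ on $B_R\times[0,\infty)$, and put $\beta=\sqrt{c/(32T)}$. Choose a finite set $\mathcal V$ of unit vectors such that $\min_{v\in\mathcal V}\ell^Tv\le-\|\ell\|/2$ for all $\ell\in\mathbb R^p$. Define
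$$E(x,z,v)=\{\tau\ge0:z^Tg(x,\tau)v\le-2\beta\}.$$
The derivation of (6) applies to $G=g(x,\cdot)$. Hence, for all $x\in B_R$, unit $z$ and $t\ge t_0$, some $v\in\mathcal V$ satisfies
$$|E(x,z,v)\cap J_t|\ge c'\psi(t),\qquad c'=c/(2a^2\,\#\mathcal V). \tag{17}$$

By compactness and equicontinuity there are a positive $b\le\min\{1,\beta,c'/2\}$ and finitely many pairs $(\hat x,\hat z)$, with $\hat x\in B_R$ and $\|\hat z\|=1$, such that every $(x,z)$ has a pair for which
$$\|z^Tg(x',\tau)-\hat z^Tg(\hat x,\tau)\|\le\beta\qquad(x'\in U_b(x),\ \tau\ge0).$$
The inequality in (4) then holds for all $\tau\in E(\hat x,\hat z,v)$. Only finitely many such sets $E$ occur.

Fix an integer $j\ge0$. Call a dyadic interval $I$ *dense* for $E$ if $|I\setminus E|\le\psi(j+1)|I|$. By the Lebesgue density theorem, for almost every point of $E$, all sufficiently short dyadic intervals containing it are dense. So there is a dyadic length $h_j(R)\le c'\psi(j+1)/8$ such that, for each of our sets $E$, the dense intervals of this length cover $E\cap[j,j+1+T]$ up to measure $c'\psi(j+1)/4$.

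Let $t\in[j,j+1]$ with $t\ge t_0$. Given $(x,z)$, take its pair $(\hat x,\hat z)$ and the vector $v$ that (17) provides for this pair. The corresponding dense intervals contained in $J_t$ have total length at least
$$c'\psi(t)-c'\psi(j+1)/4-2h_j(R)\ge c'\psi(t)/2\ge b\psi(t).$$
They are $(b,\psi(t))$-effective for $(x,z)$, and their length is at least $b/k(t)$ if $\omega(t)\ge1/h_j(R)$. Any schedule with $\omega(j)\ge\max_{1\le R\le j}1/h_j(R)$ for all $j\ge1$ therefore works on every ball, after increasing $t_0$. ∎

For gains that depend only on time, the characterization is global and needs no rate to be fixed in advance.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $g=g(t)$ and $\|f\|\le a(1+\|x\|)$. For the given reference, bounded inputs achieving $e\to0$ exist for all constant disturbances $d$ if and only if (5) holds for some rate function $\psi$. In that case, with $\kappa=0$ and a schedule depending only on $g$ and $\psi$, every maximal solution under (9) tracks at rate $\psi$.

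*Proof:* A gain independent of $x$ that is exciting on a ball is exciting everywhere. Sufficiency thus follows from Theorem 2 and part 2 of Theorem 1.

For necessity, note that when $g=g(t)$ the proof of (i)⇒(ii) works with any one reference and uses only $2m$ disturbances, which do not depend on $\psi$. The corresponding errors are all $O(\epsilon)$ for some continuous nonincreasing $\epsilon:[0,\infty)\to[0,1]$ tending to zero. Solve $\dot\psi=\lambda(\epsilon-\psi)$ with $\psi(0)=1$. Then $\psi\ge\epsilon$ and $\psi$ is a rate function, so that proof gives (5). ∎

**Remark 5.** Some dependence of the controller on the gain is unavoidable. Every measurable $g(t)\in\{-1,1\}$ satisfies (5). Take any controller given by ordinary differential equations with continuous right-hand side and output map, and fix its initial data. Solve its closed loop with $\dot x=1+|u|$. Put $g(t)=-1$ where $u(t)<0$, and $g(t)=1$ elsewhere. The same trajectory then solves the closed loop with $\dot x=1+gu$, and it either diverges or ceases to exist in finite time.

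**Remark 6.** Parts 2 and 3 of Theorem 1 cannot be merged into a global statement that allows both outages and arbitrary growth. If $g$ vanishes on an interval, large solutions of $\dot x=x^2+g(t)u$ escape during that interval under every input.

## IV. Control With Actuator Faults

### A. Control Design With Actuator Faults

Now let
$$u_a=\rho(t)u+\varepsilon(t),\qquad\rho=\operatorname{diag}\{\rho_1,\dots,\rho_p\}, \tag{18}$$
where $\rho$ and $\varepsilon$ are unknown and measurable, and $\varepsilon$ is bounded. In [1], $\rho_j\in(0,1]$. We allow $\rho_j\in[-1,1]$, which includes total failure and reversal. The controller (9) is unchanged.

Call $g$ *regular on $\Omega$* if it is bounded and satisfies $gg^T\ge c_1I_m$ on $\Omega\times[0,\infty)$ for some $c_1>0$, and if
$$\sup\{\|g(x',t')-g(x,t)\|:x\in\Omega,\ x'\in U_b(x),\ |t'-t|\le b\}\to0\quad\text{as }b\to0.$$
We consider two alternative fault classes.

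**Assumption 4.** There are unknown $a,c,T>0$ and $t_0$ such that, for $t\ge t_0$, the total variation of $\rho$ on $J_t$ is at most $a\omega(t)$, and $\int_{J_t}\rho_j^2\ge c\psi(t)$ for each $j$.

**Assumption 5.** For some unknown $c>0$, $|\rho_j|\ge c$ for all $j$. The jumps of $\rho$ are separated by an unknown positive dwell time, and between jumps $\rho$ has a common Lipschitz constant.

Assumption 4 never requires two actuators to work at the same time. Assumption 5 permits infinitely many independent sign reversals.

**Theorem 3.** Consider (1), (18) with the controller (9), under Assumptions 1 and 2. Choose $\kappa$ as in the corresponding part of Theorem 1.

1. If $g$ is regular on every ball and Assumption 4 holds, the conclusion of part 1 of Theorem 1 holds.
2. If $g$ is regular on $\mathbb R^{mn}$, $\|f\|\le a(1+\|x\|)$ and Assumption 4 holds, the conclusion of part 2 holds.
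3. If $g$ is regular on every ball and Assumption 5 holds, or if $g\rho$ satisfies the hypotheses of Lemma 3, the conclusion of part 3 holds.

*Proof:* The faulty plant is (1) with drift $f+g\varepsilon$ and gain $g\rho$. These inherit Assumption 2, and in part 2 also the growth bounds.

For parts 1 and 2, let $g$ be regular on $\Omega$. For $x\in\Omega$ put $G(\tau)=g(x,t)\rho(\tau)$ on $J_t$. This function is bounded, has variation $O(\omega(t))$, and satisfies
$$\int_{J_t}GG^T=g(x,t)\Big(\int_{J_t}\rho^2\Big)g(x,t)^T\ge cc_1\psi(t)I_m .$$
By regularity, $\|g(x',\tau)\rho(\tau)-G(\tau)\|$ is uniformly as small as we wish on $U_{b_0}(x)\times J_t$ once $b_0$ is small and $t$ is large. By Lemma 4, $g\rho$ is $(\psi,\omega)$-exciting on $\Omega$.

For part 3 it suffices to show that $g\rho$ is outage-free. In the second alternative this is Lemma 3. In the first, take $b\le1/2$ smaller than the dwell time. Then $[t,t+b]$ splits into at most two intervals without interior jumps. In the interior of each, for $x'\in U_b(x)$, the matrix $g(x',\tau)\rho(\tau)$ is close to one constant matrix $G$ with $GG^T\ge c^2c_1I_m$. The distance tends to zero with $b$, uniformly in $x\in B_R$ and $t$. Hence $v=-G^Tz/\|G^Tz\|$ satisfies (4) for small $b$.

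Theorem 1 now gives all three conclusions. ∎

**Remark 7.** The second alternative in part 3 is the setting of [1, Theorem 2], read as in Remark 4.

### B. Examples

Both examples use $\lambda=1$, $\psi(t)=1/(1+t)$, $\omega\equiv1$ and $\kappa=0$. The order $n$ is arbitrary, and $f$ is any drift satisfying Assumption 2 and $\|f\|\le a(1+\|x\|)$.

*Two outputs and one input.* Let $u_a=u$ and $g(t)=[\cos(t^2),\ \sin(t^2)]^T$. With $T=\pi$, the variation of $g$ on $J_t$ is bounded and
$$\psi(t)^{-1}\int_{J_t}gg^T\to(\pi/2)I_2.$$
By Lemma 4 and Theorem 1, one bounded input makes both outputs track their references globally, with error $O(1/t)$. On windows of length $o(1/t)$ the vector $g$ turns through an angle $o(1)$, so (5) fails for every rate function that is $o(1/t)$. By Theorem 2, no such rate can be attained for all references and constant disturbances, even with a known model.

*Recurring outages.* Let $g$ be any constant matrix of full row rank. On each slot where $\lfloor t^2\rfloor\equiv j\pmod{100p}$, let $\rho_j$ equal $+1$ or $-1$, with an arbitrary sign for each slot. Let $\rho_j=0$ otherwise. At most one actuator works at any time, and asymptotically none works for 99% of the time. Assumption 4 holds with $T=100p$, so Theorem 3 gives global tracking with error $O(1/t)$ and bounded input.

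## V. Application to Robotic Systems

Consider a rigid manipulator with $m$ joints,
$$\mathsf M(q)\ddot q+\mathsf C(q,\dot q)\dot q+\mathsf G(q)+\tau_d(\dot q,t)=u_a, \tag{19}$$
with the fault model (18). The unknown functions $\mathsf M,\mathsf C,\mathsf G$ are continuous, and $\mathsf M$ is positive definite. The disturbance $\tau_d$ is continuous in $\dot q$, measurable in $t$, and bounded for bounded $\dot q$, uniformly in $t$.

**Corollary 2.** Let Assumption 1 hold with $x=(q,\dot q)$, and apply (9) to (19).

1. Under Assumption 5, choose $\psi(t)=\exp(-\lambda t)$, $\omega\equiv1$ and $\kappa=1/(1+\|s(0)\|)$. From every initial state, the torques are bounded and the position and velocity errors are $O(\exp(-\lambda t))$.
2. Under Assumption 4, choose $\kappa=0$. Every maximal solution with bounded state tracks at rate $\psi$. So does every one that starts in a given ball at a sufficiently late time.

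*Proof:* The system has the form (1) with $n=2$ and $g=\mathsf M^{-1}$, and Assumption 2 holds. This gain is continuous, time-invariant and invertible, hence regular on every ball. Apply parts 3 and 1 of Theorem 3. ∎

**Remark 8.** The Coriolis term is quadratic in the velocity, so part 2 of Theorem 3 does not apply. We make no global claim for manipulators with total outages.

## VI. Conclusion

For locally bounded plants with equicontinuous gain, tracking at rate $\psi$ with bounded input is possible, for all admissible references and constant disturbances, exactly when the Gramian condition (5) holds. With a fast enough schedule, a feedback with one scalar state attains this rate from bounded sets after a finite time. It does so globally under the conditions of parts 2 and 3 of Theorem 1.

The amplitude of the input is bounded, but the probing frequency grows without bound, and no bound on $\dot u$ is claimed. Measurement noise and actuator rate limits are not treated. These questions, and strict-feedback plants, are left for future work.
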